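# Optimal Sup-Norm Rates for Convex Hölder Regression under Limited Independence and Finite Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lebair, Shen and Wang showed that, for equally spaced design points and independent normal errors, the minimax sup-norm rate for univariate convex functions of Hölder order $r\in(1,2]$ is $(\log n/n)^{r/(2r+1)}$, the same as without convexity. This paper studies how far their assumptions on the errors can be weakened. In the first step, for each fixed $k\ge2$, we construct stationary, $k$-wise independent, standard normal errors, with a law depending on $n$, under which no estimator improves on the rate $n^{-r/(2r+1+2(r-1)/q)}$, where $q=2\lfloor k/2\rfloor$. The same lower bound holds over martingale differences with bounded $q$th moments, for any real $q\ge2$. In the second step, we show that the convex penalized spline of Lebair, Shen and Wang attains this rate with its tuning unchanged. For $r<2$ the rate is polynomially faster than its unconstrained counterpart, and for pairwise independent normal errors it is $n^{-1/3}$ for every $r\in(1,2]$. We also find the worst-case rate of this estimator over centered i.i.d. errors with bounded $q$th moments, $q\ge2$. It equals the Gaussian rate if and only if $q\ge3-1/r$.

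*Key Words*: convex regression, minimax lower bound, sup-norm risk, $k$-wise independence, heavy tails, penalized splines, complementarity conditions.

## 1 Introduction

Sup-norm estimation of a convex regression function is well understood when the errors are independent and light tailed. On compact subintervals of the interior, the least squares estimator converges at the rate $(\log n/n)^{r/(2r+1)}$ for Hölder order $r\in(1,2]$ [4]. Convex regression splines achieve this rate on the whole interval [20]. Lebair, Shen and Wang [11] proved that it is minimax optimal and is attained by a convex penalized spline ($P$-spline). It coincides with Stone's unconstrained rate [18], in line with the belief, recorded in [11], that shape constraints do not change optimal rates. Constraints on higher derivatives are treated in [10], and a general perturbation method for sup-norm bounds on least squares estimators is developed in [16].

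Less is known under weaker assumptions on the errors. The results of [8, 9] on shape constrained least squares with heavy tails concern the $L_2$ loss. For the sup-norm, Chen and Christensen [3] showed that unconstrained splines on a random design attain Stone's rate with $2+1/r$ moments, provided the errors are martingale differences with bounded conditional variances. Long range correlation is known to slow down estimation [7], but the three error classes studied below are all uncorrelated.

The theorem of [11] thus leaves three questions open:

1. Does its rate survive if the normal errors are only $k$-wise independent?
2. If not, what is the optimal rate, and does convexity affect it?
3. How many moments of i.i.d. errors does the convex $P$-spline need?

Our starting point is a detail of the lower bound in [11]. At resolution $h$, that bound uses about $h^{-(r-1)}$ hypotheses, whereas the unconstrained bound uses $h^{-1}$. Under independent normal errors only the logarithm of this number matters, so the difference is absorbed in a constant. Under weaker assumptions the number enters the exponent. Turning this observation into a theorem raises two difficulties.

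(a) The errors must imitate a perturbation of the regression function with polynomially small probability, while any $k$ of them remain exactly independent and exactly normal.

(b) The uniform Lipschitz property of [11] bounds the estimation error by the largest noise average over all knot intervals. The unconstrained spline obeys the same bound, so that bound cannot show any gain from convexity.

The contributions of this paper, all for equally spaced design points and $r\in(1,2]$, are as follows.

**1. Minimax lower bound.** We construct least favorable stationary errors and combine them with hypotheses spaced as in [11]. The rate of [11] fails by a power of $n$ for every fixed $k\ge2$, even if the error law is known. The construction keeps the magnitudes of the errors independent and alters only their signs. The sign distribution comes from the duality and hypercontractivity argument of O'Donnell and Zhao [14]. The exponent $\lfloor k/2\rfloor$ is familiar for $k$-wise independent bits [15].

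**2. Matching upper bound.** We prove a pathwise inequality for the convex $P$-spline in which the noise is averaged over intervals adapted to the curvature of the true function. Such intervals appear in [2, 17]. The proof constructs a Lagrange multiplier, in the spirit of the primal–dual witness method [19] and of the characterization of convex least squares by twice integrated residuals [6]. The new step is to let the noise choose the knots of the comparison spline. It follows that the estimator of [11] is rate optimal for every $k\ge2$ without knowing $k$.

**3. Sharp moment threshold.** For i.i.d. errors with $q\ge2$ moments, we determine the worst-case rate of this estimator. It keeps the Gaussian rate exactly when $q\ge3-1/r$. For $r<2$ this is weaker than the condition $q\ge2+1/r$ of [3].

Section 2 states the main results. Section 3 proves the minimax lower bound, Section 4 analyzes the convex $P$-spline, and Section 5 concludes.

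## 2 Problem Formulation and Main Results

We observe
$$y_i=f(x_i)+\sigma\epsilon_i,\qquad x_i=i/n,\quad i=1,\dots,n.$$
Fix $\sigma>0$, $L>0$ and $r\in(1,2]$, and put $\gamma:=r-1$. Let $H^r_L$ be the class of differentiable $f:[0,1]\to\mathbb R$ with $|f'(x)-f'(x')|\le L|x-x'|^\gamma$. Let $\mathcal C_H(r,L)$ consist of its convex members.

We consider three classes of laws for the sequence $(\epsilon_i)$:

- $\mathcal G_k$: the errors are standard normal, and any $k$ of them are independent.
- $\mathcal M_q$: the errors are martingale differences with $\mathbb E|\epsilon_i|^q\le1$. Their conditional variances need not be bounded.
- $\mathcal I_q$: the errors are i.i.d. with mean zero and $\mathbb E|\epsilon_i|^q\le1$.

For a function class $\Sigma$ and an error law $P$, define
$$R_n(\Sigma,P):=\inf_{\hat f}\sup_{f\in\Sigma}\mathbb E_P\|\hat f-f\|_\infty ,$$
where the estimator may depend on $P$. By [11, Theorem 2.1], if $P$ is the i.i.d. standard normal law, then
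$$R_n(\mathcal C_H(r,L),P)\asymp\psi_n:=(\log n/n)^{r/(2r+1)}.\tag{1}$$
The constants $c,C>0$, and those implicit in $\asymp$, may depend on $r,L,\sigma,k,q$ unless they are called absolute.

Let $B_0,\dots,B_K$ be the linear B-splines with knots $\kappa_j=j/K$, and let $(Db)_j:=b_{j-1}-2b_j+b_{j+1}$ for $1\le j\le K-1$. The convex $P$-spline is $\hat f_{K,\lambda}:=\sum_j\hat b_jB_j$, where
$$\hat b:=\arg\min_{Db\ge0}\ \frac Kn\sum_{i=1}^n\Big(y_i-\sum_{j=0}^Kb_jB_j(x_i)\Big)^2+\lambda\|Db\|_2^2.\tag{2}$$
We call $(K,\lambda)$ *admissible* if $2\le K\le n/30$ and $0\le\lambda\le1/384$. This is the tuning range of [11], with explicit constants. We write $\hat f_n$ for the estimator with
$$K=K_n:=\big\lceil(n/\log n)^{1/(2r+1)}\big\rceil$$
and any $\lambda_n\in[0,1/384]$. For large $n$ this includes the choice in [11], for which $\lambda_n\asymp1/K_n$.

**Theorem 2.1.** *Let $r\in(1,2]$. Let either $\mathcal P=\mathcal G_k$ with $k\ge2$ and $q:=2\lfloor k/2\rfloor$, or $\mathcal P=\mathcal M_q$ with real $q\ge2$. Then*
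$$\sup_{P\in\mathcal P}R_n(\mathcal C_H(r,L),P)\ \asymp\ \sup_{P\in\mathcal P}\ \sup_{f\in\mathcal C_H(r,L)}\mathbb E_P\|\hat f_n-f\|_\infty\ \asymp\ n^{-\frac{r}{2r+1+2(r-1)/q}}.$$
*The same holds if the suprema are restricted to strictly stationary laws.*

For $q=2$ the rate is $n^{-1/3}$, whatever the value of $r$. Without convexity the rate is $n^{-r/(2r+1+2/q)}$ (Proposition 4.4), which is slower when $r<2$. For example, if $r=3/2$, pairwise independence lowers the exponent from $3/8$ to $1/3$ for convex functions and to $3/10$ for unconstrained ones.

**Theorem 2.2.** *Let $r\in(1,2]$ and $q\ge2$. Then*
$$\sup_{P\in\mathcal I_q}\ \sup_{f\in\mathcal C_H(r,L)}\mathbb E_P\|\hat f_n-f\|_\infty\ \asymp\ \psi_n+n^{-\frac{r(q-1)}{(r+1)q+r-2}}.$$
*No admissible choice of $(K,\lambda)$, even a data dependent one, gives a smaller order. In particular, the rate $\psi_n$ is attained if and only if $q\ge3-1/r$.*

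Theorem 2.2 concerns the estimator (2) and makes no claim about robust alternatives to it.

## 3 Minimax Lower Bound under Limited Independence

We place $M\asymp h^{-\gamma}$ bumps of width $h$ and height of order $h^r$ on a convex function. We then construct errors that imitate a bump at any given location with probability of order $1/M$. With probability bounded away from zero, some bump is then misjudged.

### 3.1 Construction of the Functions and the Errors

Let $m\ge2$ be an integer such that $h:=m/n$ satisfies $h^\gamma\le1/5$. Let $d$ be the smallest multiple of $4m$ with $d\ge nh^\gamma$, and let $M:=\lfloor n/d\rfloor$. Since $d\le5nh^\gamma$,
$$h^{-\gamma}/10\le M\le h^{-\gamma}.\tag{3}$$
For $j=1,\dots,M$, put $u_j:=(j-1)d$ and define the window $W_j:=[u_j/n,\,u_j/n+2h]$.

Let $\mu:=Lh^{r-2}/12$. Define $f_0$ by $f_0(0)=f_0'(0)=0$, with $f_0''=\mu$ on the windows and $f_0''=0$ elsewhere. Let $\eta(t):=t^2(1-t)^2/2$ on $[0,1]$ and $\eta:=0$ elsewhere, so that $|\eta''|\le1$ a.e. and $\max\eta=1/32$. For $\omega\in[0,1]^M$ and $a\in\{0,\dots,m\}^M$, set
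$$f_{\omega,a}(x):=f_0(x)+\mu h^2\sum_{j=1}^M\omega_j\,\eta\Big(\frac{nx-u_j-a_j}{m}\Big).$$

**Proposition 3.1.** *Each $f_{\omega,a}$ belongs to $\mathcal C_H(r,L)$.*

*Proof.* The $j$th bump is supported in $W_j$. Hence $0\le f_{\omega,a}''\le2\mu$ a.e. on the windows, and $f_{\omega,a}''=0$ elsewhere. This gives convexity.

Consider an interval of length $t\le1$. If $t\le h$, the increment of $f'_{\omega,a}$ over it is at most $2\mu t\le Lt^\gamma$. If $t>h$, the interval meets at most $th^{-\gamma}+2$ windows, so the increment is at most
$$4\mu h(th^{-\gamma}+2)=\tfrac L3(t+2h^\gamma)\le Lt^\gamma.\qquad\square$$

For finite measures $Q,Q'$, define the overlap $\operatorname{ov}(Q,Q'):=\int\min(dQ,dQ')$. It is monotone, positively homogeneous and superadditive in the pair $(Q,Q')$. Let $T_vQ$ be the translate of $Q$ by $v$.

**Proposition 3.2.** *Let $\mathcal P$ and $q$ be as in Theorem 2.1, and let $v\in\mathbb R^N$ satisfy $\sum_iv_i^4\le1$. There exist a probability measure $Q_v$ on $\mathbb R^N$ and a measure $Q^0\le Q_v$, the latter depending on $v$ only through $\|v\|_2$, such that*
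$$\operatorname{ov}(Q_v,T_vQ^0)\ge c\,(1+\|v\|_2^2)^{-q/2},\tag{4}$$
*with $c$ independent of $N$ and $v$. Moreover:*

1. *If $\mathcal P=\mathcal G_k$, the coordinates under $Q_v$ are $k$-wise independent and standard normal.*
2. *If $\mathcal P=\mathcal M_q$, the coordinates have $q$th absolute moment one, and $Q_v$ is invariant under changing the sign of any coordinate.*

We now define the error law. Take
$$m:=\big\lfloor n^{1-1/(2r+1+2\gamma/q)}\big\rfloor.\tag{5}$$
For $a=0,\dots,3m$, let $v^a\in\mathbb R^{4m}$ have coordinates $v^a_i:=\mu h^2\eta((i-a)/m)/\sigma$. These vectors have a common Euclidean norm, and
$$\|v^a\|_2^2\le Cnh^{2r+1}\le Ch^{-2\gamma/q},\qquad\sum_i(v_i^a)^4\le Ch^{2r-2\gamma/q}\to0.\tag{6}$$
Thus Proposition 3.2 applies for large $n$, with the same $Q^0$ for all $a$. Put
$$Q:=\frac1{3m+1}\sum_{a=0}^{3m}Q_{v^a}.$$

Let $(\xi_i)_{i\in\mathbb Z}$ have independent blocks $(\xi_{4ml+1},\dots,\xi_{4m(l+1)})$, $l\in\mathbb Z$, each with law $Q$. Let $U$ be independent of $\xi$ and uniform on $\{0,\dots,4m-1\}$. Define $P_n$ as the law of $\epsilon_i:=\xi_{i+U}$.

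The random shift makes $P_n$ strictly stationary. Properties 1 and 2 of Proposition 3.2 are preserved by mixing and by independent concatenation, and sign invariance implies the martingale difference property. Hence $P_n\in\mathcal P$.

**Theorem 3.1.** *In the setting of Theorem 2.1, for all large $n$,*
$$R_n(\mathcal C_H(r,L),P_n)\ge c\,n^{-r/(2r+1+2\gamma/q)}.$$

### 3.2 Proofs of Proposition 3.2 and Theorem 3.1

*Proof of Proposition 3.2.* **Case 1:** $\mathcal P=\mathcal G_k$. Let $\varphi$ be the standard normal density on $\mathbb R^N$, and let $Q^0$ have density $\varphi/2$. Write $\xi_i=t_is_i$ with $t_i\ge0$ and $s_i\in\{-1,1\}$. Put
$$V:=8(1+\|v\|_2^2),\qquad B:=2\cdot3^kV^{q/2},$$
and call $t$ *good* if $\sum_iv_i^2t_i^2\le V$. With $\beta_i:=\tanh(v_it_i)$, define
$$H_t(s):=\frac12\prod_i(1+\beta_is_i)+\frac12\prod_i(1-\beta_is_i)=\sum_{|S|\text{ even}}\ \prod_{i\in S}\beta_is_i\ \ge0.$$

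Equip $\{-1,1\}^N$ with the uniform measure. For good $t$ we have $\sum_i\beta_i^2\le V$. Since only even degrees occur in $H_t$, its part of degree at most $k$ has squared $L_2$ norm at most $\sum_{j\le q}V^j/j!\le4V^q$.

Bonami's lemma [13, Chapter 9] states that $\|F\|_{L_4}\le3^{k/2}\|F\|_{L_2}$ for every polynomial $F$ of degree at most $k$ on the cube. Combined with $\|F\|_{L_2}\le\|F\|_{L_1}^{1/3}\|F\|_{L_4}^{2/3}$, it gives $\|F\|_{L_2}\le3^k\|F\|_{L_1}$. Therefore
$$|\mathbb E_s(H_tF)|\le B\|F\|_{L_1}\qquad\text{whenever }\deg F\le k.$$
By the Hahn–Banach theorem, there is $G_t$ with $|G_t|\le B$ such that $H_t-G_t$ is orthogonal to all these $F$. We take the $G_t$ of least $L_2$ norm, which is a Borel function of $t$. Define
$$p_v(\xi):=\varphi(\xi)\Big(1+\frac{H_t(s)-G_t(s)}{2B}\,\mathbf 1\{t\text{ good}\}\Big).$$

Clearly $p_v\ge\varphi/2$. For fixed $t$, a bounded function of at most $k$ coordinates of $\xi$ is a polynomial in $s$ of degree at most $k$. It therefore has the same integral against $p_v$ as against $\varphi$. So $p_v$ is the density of a probability measure $Q_v\ge Q^0$ with property 1.

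To prove (4), let $\Theta(\xi):=\prod_ie^{-v_i^2/2}\cosh(v_i\xi_i)$. The identity $e^x=(1+\tanh x)\cosh x$ gives
$$\varphi(\xi-v)=\varphi(\xi)\,\Theta(\xi)\prod_i(1+\beta_is_i)\le2\varphi(\xi)\,\Theta(\xi)\,H_t(s).$$
If $\xi\sim N(v,I)$, then
$$\mathbb E\,\Theta=\prod_i\cosh(v_i^2)\le e^{1/2}<2,\qquad\mathbb E\sum_iv_i^2\xi_i^2=\|v\|_2^2+\sum_iv_i^4\le V/8.$$
By Markov's inequality, the set where $t$ is good and $\Theta\le8$ has $N(v,I)$-probability at least $5/8$. On this set,
$$p_v(\xi)\ge\frac{\varphi(\xi)H_t(s)}{2B}\ge\frac{\varphi(\xi-v)}{32B}.$$
Hence $\operatorname{ov}(Q_v,T_vQ^0)\ge1/(64B)$, which is (4).

**Case 2:** $\mathcal P=\mathcal M_q$. Let $\tau^2:=1+\|v\|_2^2$ and $p:=1/(\tau^q\,\mathbb E|Z|^q)\le1$, where $Z$ is standard normal. Take
$$Q^0:=p\,N(0,\tau^2I),\qquad Q_v:=Q^0+(1-p)\delta_0.$$
Property 2 is immediate, and $\operatorname{ov}(Q_v,T_vQ^0)\ge2p\,\mathbb P(Z>\|v\|_2/(2\tau))\ge p/2$. $\square$

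*Proof of Theorem 3.1.* Draw the $\omega_j$ uniformly from $\{0,1\}$ and the $a_j$ uniformly from $\{0,\dots,m\}$, independently of each other and of the errors. Reveal to the statistician both $U$ and the whole sequence
$$\xi_i+\sigma^{-1}(f_{\omega,a}-f_0)\big((i-U)/n\big),\qquad i\in\mathbb Z,$$
where $f_{\omega,a}-f_0$ is extended by zero. These determine $y$, so the Bayes risk can only decrease.

Condition on $U=u\le2m$, noting that $\mathbb P(U\le2m)\ge1/2$. The $j$th bump then affects only the block with indices $u_j+1,\dots,u_j+4m$, which it shifts by $\omega_jv^{u+a_j}$. This block has law $Q$ if $\omega_j=0$. If $\omega_j=1$, it has law
$$\widetilde Q:=\frac1{m+1}\sum_{a=u}^{u+m}T_{v^a}Q.$$
Since $Q\ge Q^0$, (4) and (6) yield
$$\operatorname{ov}(Q,\widetilde Q)\ge\frac1{3m+1}\sum_{a=u}^{u+m}\operatorname{ov}(Q_{v^a},T_{v^a}Q^0)\ge ch^\gamma.$$

The $M$ testing problems are independent, and the remaining blocks carry no information on $\omega$. By (3), the largest possible probability of identifying every $\omega_j$ is thus
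$$\big(1-\tfrac12\operatorname{ov}(Q,\widetilde Q)\big)^M\le e^{-c}.$$

If $\|\hat f-f_{\omega,a}\|_\infty<\mu h^2/64$, then $\hat f$ identifies $\omega$, because $\omega_j=1$ exactly when $\sup_{W_j}|\hat f-f_0|\ge\mu h^2/64$. The Bayes risk is therefore at least $(1-e^{-c})\mu h^2/128$, which is of order $h^r$. The theorem follows from (5). $\square$

**Remark 3.1.** A single stationary law gives the same exponent for all $n$. For $2^{l-1}\le n<2^l$, use the integer $m$ and the law $P_{2^l}$ defined for sample size $2^l$, and let $\omega_j\in\{0,(n/2^l)^r\}$. The proof above changes only in its constants. Now mix the laws $P_{2^l}$ over all large $l$, with weights proportional to $l^{-2}$. The resulting law $P_*\in\mathcal P$ does not depend on $n$, and for all large $n$,
$$R_n(\mathcal C_H(r,L),P_*)\ge c\,(\log n)^{-2}\,n^{-r/(2r+1+2\gamma/q)}.$$

## 4 Convex $P$-spline Estimator and Minimax Upper Bound

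We first recall the uniform Lipschitz property of the optimal spline coefficients. We then use the complementarity conditions to absorb most of the noise before applying that property. Throughout this section, $(K,\lambda)$ is admissible.

### 4.1 Optimal Spline Coefficients

Let $X:=[B_j(x_i)]_{i,j}$ and $\vec f:=(f(x_i))_i$, and put
$$\Lambda:=\tfrac KnX^TX+\lambda D^TD,\qquad z:=\tfrac Kn\sigma X^T\epsilon,\qquad\bar y:=\tfrac KnX^Ty=\tfrac KnX^T\vec f+z.$$
The solution of (2) is $\hat b(\bar y)$, where $\hat b(u):=\arg\min_{Db\ge0}\big(\frac12b^T\Lambda b-b^Tu\big)$. By the KKT conditions, $b=\hat b(u)$ if and only if there is $\chi\in\mathbb R^{K-1}$ with
$$u=\Lambda b-D^T\chi,\qquad0\le\chi\perp Db\ge0.\tag{7}$$

We shall use the fact that $|\sum_ig(x_i)-n\int_0^1g|$ is at most the total variation of $g$. In particular, $\|\frac KnX^T\|_\infty\le2$.

The next result is [11, Theorem 4.1]. We give a short form of its proof, because [11] assumes that $K$ divides $n$.

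**Proposition 4.1.** *For all $u,u'$, we have $\|\hat b(u)-\hat b(u')\|_\infty\le24\|u-u'\|_\infty$. Also, $\|\Lambda^{-1}\|_\infty\le24$.*

*Proof.* Take a subset of the knots containing $0$ and $1$. Let $\phi_s$ be its hat functions, let $d_s\ge1/K$ be the length of the support of $\phi_s$, and let $F:=[\phi_s(\kappa_j)]_{s,j}$.

The function $\phi_s(2\phi_s-1)$ has integral $d_s/6$ and total variation at most $5/2$. Since the hat functions sum to one, the diagonal entry in row $s$ of $\frac KnFX^TXF^T$ exceeds the sum of the other (nonnegative) entries by
$$\frac Kn\sum_i\phi_s(x_i)\big(2\phi_s(x_i)-1\big)\ge\frac{Kd_s}6-\frac{5K}{2n}\ge\frac{Kd_s}{12}.$$
Moreover, $\|FD^TDF^T\|_\infty\le\|FD^T\|_\infty\|D\|_\infty\|F^T\|_\infty\le16$. Hence row $s$ of $F\Lambda F^T$ is diagonally dominant with margin at least $Kd_s/24$.

Row $s$ of $F$ sums to at most $Kd_s$. If $F\Lambda F^Tw=Fu$, the row in which $|w_s|$ is largest therefore gives $\|w\|_\infty\le24\|u\|_\infty$. Thus
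$$\|F^T(F\Lambda F^T)^{-1}F\|_\infty\le24.$$
Taking $F=I$ shows that $\Lambda$ is positive definite and proves the second claim. The map $\hat b$ is continuous and piecewise linear, with pieces of the form $F^T(F\Lambda F^T)^{-1}F$. Its Lipschitz constant is at most the largest norm of a piece [5, Proposition 4.2.2]. $\square$

### 4.2 A Curvature Adapted Error Bound

The derivative of $f\in\mathcal C_H(r,L)$ increases by at most $L$ in total, so $f$ can be strongly curved in only a few places. The following partition makes this quantitative.

**Proposition 4.2.** *Let $f\in\mathcal C_H(r,L)$ and $h>0$. There is a partition of $\{0,\dots,K\}$ into consecutive blocks $J_s=\{j_s,\dots,j_s+m_s-1\}$, $s=1,\dots,N$, with the following properties, where $\ell_s:=m_s/K$.*

1. *$m_1=m_N=1$ and $1/2\le m_{s+1}/m_s\le2$.*
2. *$\sum_s\ell_s^{-p}\le C^p(K^p+h^{-p-\gamma})$ for all $p\ge1$, with $C$ absolute.*
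3. *For any choice of $\tau_s\in J_s$, the linear interpolant $g$ of $f$ at the points $\kappa_{\tau_s}$ satisfies $\|g-f\|_\infty\le L(9K^{-r}+2h^r)$.*

*Proof.* Let $t_0:=0$. Given $t_{i-1}<1$, let $t_i$ be the smallest $t\in(t_{i-1},1]$ with
$$(t-t_{i-1})\big(f'(t)-f'(t_{i-1})\big)=Lh^r,$$
or $t_i:=1$ if there is none. Stop when $t_T=1$. Call the intervals $[t_{i-1},t_i]$ *cells*, and let $\delta_i$ be their lengths.

The increment of $f'$ over cell $i$ is at most $Lh^r/\delta_i$, with equality for $i<T$. The Hölder condition gives $\delta_i\ge h$ for $i<T$. Summing the increments gives $\sum_{i<T}\delta_i^{-1}\le h^{-r}$. Consequently,
$$\sum_{i<T}\delta_i^{-p}\le h^{1-p-r}=h^{-p-\gamma}.\tag{8}$$

Define the 1-Lipschitz function
$$\rho(x):=\min\Big\{x,\ 1-x,\ \min_{1\le i<T}\big(\delta_i+|x-t_i|\big)\Big\}.$$
Starting from $j_1:=0$, set
$$\varrho_s:=K\rho(\kappa_{j_s})/12,\qquad m_s:=\max\{1,\lfloor\varrho_s\rfloor\},\qquad j_{s+1}:=j_s+m_s.$$
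Since $\rho(x)\le1-x$, the recursion reaches $j_N=K$ exactly.

(1) We have $m_1=m_N=1$ because $\rho(0)=\rho(1)=0$. Next, $|\varrho_{s+1}-\varrho_s|\le m_s/12$ and $\varrho_s<m_s+1$. Thus $\varrho_{s+1}<2m_s+1$, so $m_{s+1}\le2m_s$. If $m_s\ge3$, then $m_{s+1}>11m_s/12-1\ge m_s/2$. If $m_s\le2$, the lower bound is trivial.

(2) We have $\ell_s\ge\max\{1/K,\rho(\kappa_{j_s})/24\}$. Hence $\rho+1/K\le26\ell_s$ on the interval $[\kappa_{j_s},\kappa_{j_{s+1}}]$, which has length $\ell_s$. It follows that
$$\sum_{s<N}\ell_s^{-p}\le26^{p+1}\int_0^1\big(\rho(x)+1/K\big)^{-p-1}dx\le2\cdot26^{p+1}\Big(K^p+\sum_{i<T}\delta_i^{-p}\Big).$$
In the last step, the integrand is bounded by a sum with one term for each entry of the minimum defining $\rho$. Now use (8) and $\ell_N=1/K$.

(3) Let $x:=\kappa_{j_s}$ and $I:=[\kappa_{\tau_s},\kappa_{\tau_{s+1}}]\subset[x,x+3\ell_s]$. On $I$, the error $|g-f|$ is at most $|I|$ times the increment of $f'$ over $I$. If $m_s=1$, this is at most $9LK^{-r}$.

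If $m_s\ge2$, then $I\subset[x,x+\rho(x)/4]$. By the definition of $\rho$, any cell meeting $I$, including the last one, satisfies $\rho(x)\le2\delta_i+\rho(x)/4$. Thus $\delta_i\ge3\rho(x)/8>|I|$, so at most two cells meet $I$. The error is then at most
$$\frac{\rho(x)}4\cdot2\cdot\frac{8Lh^r}{3\rho(x)}\le2Lh^r.\qquad\square$$

For this partition, define the partial sums and block averages of the noise by
$$S_{s,j}:=\sum_{l=j_s}^jz_l\quad(j\in J_s),\qquad A_s:=\frac{|S_{s,j_s+m_s-1}|}{2m_s}+\frac1{2m_s^2}\sum_{j\in J_s}|S_{s,j}|,$$
and let $A:=\max_sA_s$. Each $A_s$ is a convex combination of the numbers $|S_{s,j}|/m_s$.

The next proposition shows that a Lagrange multiplier can cancel the noise up to order $A$, while leaving room for one knot in every block.

**Proposition 4.3.** *For every $z\in\mathbb R^{K+1}$ there is a nonnegative $\chi\in\mathbb R^{K-1}$ which, with the convention $\chi_0=\chi_K=0$, vanishes at some index $\tau_s$ of each block $J_s$, and which satisfies $\|z+D^T\chi\|_\infty\le CA$ with $C$ absolute.*

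*Proof.* Extend all vectors to $\mathbb Z$ by zero, and write $\Delta^2w_j:=w_{j-1}-2w_j+w_{j+1}$.

*Step 1: cancel the noise.* On each block, let $\alpha$ be the least squares affine fit to $z$, with $\alpha=z$ on singletons. Consider a block of size $m\ge2$, indexed by $1,\dots,m$, with partial sums $S_i$. The fit has mean $S_m/m$. By summation by parts, its slope is
$$\frac{12}{m(m^2-1)}\Big(\frac{m-1}2S_m-\sum_{i<m}S_i\Big).$$
Hence $|\alpha_j|\le4|S_m|/m+6m^{-2}\sum_i|S_i|\le12A$ throughout the block. On singletons, $|\alpha_j|\le A$. Define
$$w_j:=-\sum_{l<j}(j-l)(z_l-\alpha_l),$$
so that $\Delta^2w=\alpha-z$.

On each block, $z-\alpha$ is orthogonal to affine sequences. Blocks lying entirely to the left of $j$ therefore contribute nothing to $w_j$. It follows that $w$ vanishes outside $\{1,\dots,K-1\}$ and that
$$|w_j|\le\sum_{l\in J_s}|S_{s,l}|+6Am_s^2\le8Am_s^2\qquad(j\in J_s).$$

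*Step 2: make the multiplier nonnegative.* Let $\zeta(t):=(1-t^2)_+^2$. This function is continuously differentiable, $|\zeta''|\le8$ a.e., and $\zeta\ge9/16$ on $[-1/2,1/2]$. With $c_s:=j_s+(m_s-1)/2$, define
$$U^s_j:=m_s^2\,\zeta\Big(\frac{j-c_s}{m_s}\Big),\qquad V^s_j:=m_s^2\,\zeta\Big(\frac{2(j-c_s)}{m_s}\Big).$$
Then $|\Delta^2U^s|\le8$ and $|\Delta^2V^s|\le32$.

The support of $U^s$ extends at most $\lfloor m_s/2\rfloor$ indices beyond $J_s$ on either side. By property 1 of the partition, it lies in $J_s$ and the adjacent blocks. Therefore $\widetilde w:=w+16A\sum_sU^s$ vanishes outside $\{0,\dots,K\}$ and satisfies
$$0\le\widetilde w_j\le152Am_s^2\qquad(j\in J_s).$$

*Step 3: create a zero in each block.* The sequence $V^s$ is positive exactly on $J_s$, and its maximum is at least $9m_s^2/16$. Hence
$$\theta_s:=\min_{j\in J_s}\widetilde w_j/V_j^s\in[0,271A].$$
The sequence $\chi:=\widetilde w-\sum_s\theta_sV^s$ is nonnegative and has a zero in every block. In particular $\chi_0=\chi_K=0$, because the end blocks are singletons. Thus, on $\{0,\dots,K\}$,
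$$z+D^T\chi=z+\Delta^2\chi=\alpha+16A\sum_s\Delta^2U^s-\sum_s\theta_s\Delta^2V^s.$$
At each index, at most five terms of either sum are nonzero. This proves the bound. $\square$

**Theorem 4.1.** *Let $f\in\mathcal C_H(r,L)$ and $h>0$, and define $A$ from the partition of Proposition 4.2. For every realization of the errors,*
$$\|\hat f_{K,\lambda}-f\|_\infty\le C\big(LK^{-r}+Lh^r+A\big),$$
*with $C$ absolute.*

*Proof.* Take $\chi$ and $\tau_s$ from Proposition 4.3. Let $g$ be the linear interpolant of $f$ at the points $\kappa_{\tau_s}$, and let $b$ be its B-spline coefficient vector.

Since $f$ is convex, $Db\ge0$. Also, $(Db)_j=0$ unless $j$ is one of the $\tau_s$, so $\chi\perp Db$. By (7), $b=\hat b(\Lambda b-D^T\chi)$. Proposition 4.1 now gives
$$\|\hat f_{K,\lambda}-g\|_\infty=\|\hat b(\bar y)-b\|_\infty\le24\big\|\tfrac KnX^T\vec f-\Lambda b\big\|_\infty+24\|z+D^T\chi\|_\infty.$$
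The second differences of $f$ with step $1/K$ are at most $LK^{-r}$. Therefore
$$\big\|\tfrac KnX^T\vec f-\Lambda b\big\|_\infty\le2\|f-g\|_\infty+4\lambda\big(4\|f-g\|_\infty+LK^{-r}\big).$$
Propositions 4.2(3) and 4.3 complete the proof. $\square$

### 4.3 Optimal Rate of Convergence

The upper bound needs only one property of the errors: for some $q\ge2$ and $\nu>0$,
$$\Big(\mathbb E\Big|\sum_ia_i\epsilon_i\Big|^q\Big)^{1/q}\le\nu\|a\|_2\qquad\text{for all }a\in\mathbb R^n.\tag{9}$$
For $q=2$, this holds for all centered, uncorrelated errors with variances at most $\nu^2$.

**Theorem 4.2.** *Under (9), for every admissible $(K,\lambda)$ and every $h>0$,*
$$\sup_{f\in\mathcal C_H(r,L)}\mathbb E\|\hat f_{K,\lambda}-f\|_\infty\le C\Big(LK^{-r}+Lh^r+\frac{\sigma\nu}{\sqrt n}\big(K^{1/2}+h^{-1/2-\gamma/q}\big)\Big),$$
*with $C$ absolute.*

*Proof.* The partition does not depend on the errors. For $j\in J_s$,
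$$\frac{S_{s,j}}{m_s}=\frac{\sigma}{n\ell_s}\sum_ia_i\epsilon_i,\qquad a_i:=\sum_{l=j_s}^jB_l(x_i)\in[0,1],\tag{10}$$
and at most $3n\ell_s$ of the $a_i$ are nonzero. By (9) and Minkowski's inequality, $(\mathbb EA_s^q)^{1/q}\le\sigma\nu\sqrt{3/(n\ell_s)}$. Hence
$$\mathbb EA\le\Big(\sum_s\mathbb EA_s^q\Big)^{1/q}\le\frac{\sqrt3\,\sigma\nu}{\sqrt n}\Big(\sum_s\ell_s^{-q/2}\Big)^{1/q}.$$
Apply Proposition 4.2(2) with $p=q/2$, and then Theorem 4.1. $\square$

*Proof of Theorem 2.1.* The lower bound is Theorem 3.1. For the upper bound, we verify (9).

Under $\mathcal G_k$, the integer $q\le k$ is even. The $q$th moment of a linear form is then the same as for independent normal errors, so (9) holds with $\nu=\sqrt q$.

Under $\mathcal M_q$, Burkholder's inequality [1] gives $\|\sum_ia_i\epsilon_i\|_{L_q}\le C_q\|(\sum_ia_i^2\epsilon_i^2)^{1/2}\|_{L_q}$. By Minkowski's inequality, the right side is at most $C_q\|a\|_2$.

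Now take $K=K_n$ and $h=n^{-1/(2r+1+2\gamma/q)}$ in Theorem 4.2. The terms involving $h$ are of order $h^r$. The terms involving $K$ are $O(\psi_n)$, and $\psi_n=o(h^r)$ because $\gamma>0$. $\square$

For comparison, we record the rate without the shape constraint.

**Proposition 4.4.** *In the setting of Theorem 2.1, $\sup_{P\in\mathcal P}R_n(H^r_L,P)\asymp n^{-r/(2r+1+2/q)}$.*

*Proof.* In Section 3, take $f_0=0$ and $d=4m$, so that $M\asymp1/h$. Then $|f_{\omega,a}'|\le\mu h$ and $|f_{\omega,a}''|\le\mu$, which imply $f_{\omega,a}\in H^r_L$. Replace $\gamma$ by $1$ in (5) and (6). The overlap in the proof of Theorem 3.1 is then at least $ch$, and the lower bound follows.

For the upper bound, use the unconstrained spline with coefficients $\Lambda^{-1}\bar y$ and compare it with the interpolant of $f$ at all knots. By Proposition 4.1, its error is at most $C(K^{-r}+\|z\|_\infty)$. By (9), $\mathbb E\|z\|_\infty\le CK^{1/q}\sqrt{K/n}$. Take $K\asymp n^{1/(2r+1+2/q)}$. $\square$

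**Remark 4.1.** The constant in Theorem 4.2 does not depend on $q$. Taking $q=2\lceil\log n\rceil$, $\nu=\sqrt q$ and $h=1/K_n$ recovers the upper bound of [11], and this uses only $q$-wise independence of the normal errors.

### 4.4 The Moment Threshold: Proof of Theorem 2.2

Let $h_*:=n^{-(q-1)/((r+1)q+r-2)}$, so that
$$n^{1-q}h_*^{1-q-\gamma}=h_*^{rq}.\tag{11}$$
We must show that the worst-case risk is of order $\psi_n+h_*^r$.

**Upper bound.** The Fuk–Nagaev inequality [12, Corollary 1.8] states that, for independent centered variables $Z_i$, $q\ge2$ and $u>0$,
$$\mathbb P\Big(\Big|\sum_iZ_i\Big|\ge u\Big)\le C_qu^{-q}\sum_i\mathbb E|Z_i|^q+2\exp\Big(-\frac{c_qu^2}{\sum_i\mathbb EZ_i^2}\Big).$$
Take $K=K_n$ and $h=h_*$. Apply the inequality to (10), use $\ell_s\ge1/K$, and integrate over $u\ge t$. Since $A_s$ is a convex combination of the $|S_{s,j}|/m_s$, Jensen's inequality gives
$$\mathbb E(A_s-t)_+\le C(n\ell_st)^{1-q}+Ce^{-cnt^2/K}.$$
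Summing over $s$ and using Proposition 4.2(2) with $p=q-1$, we obtain
$$\mathbb EA\le t+C(nt)^{1-q}\big(K^{q-1}+h_*^{1-q-\gamma}\big)+CKe^{-cnt^2/K}.$$

Set $t:=h_*^r+C_1\psi_n$. Since $n\psi_n^2/K\asymp\log n$, the last term is $O(1/n)$ for large $C_1$. The middle term is $O(t)$, by (11) and the bound $(K/n)^{q-1}\le(K/n)^{q/2}\le t^q$. Theorem 4.1 now gives the upper bound.

**Lower bound.** The class $\mathcal I_q$ contains a nondegenerate normal law. By (1), every estimator therefore has worst-case risk at least $c\psi_n$.

To obtain the term $h_*^r$, take $m:=\lfloor nh_*\rfloor$ and let the true function be $f_0$ of Section 3.1. Put $p:=1/(2mM)$. Let the errors be i.i.d., equal to $\pm p^{-1/q}$ with probability $p/2$ each and to zero otherwise. This law belongs to $\mathcal I_q$.

Consider the $1/p$ indices $u_j+i$ with $1\le j\le M$ and $1\le i\le2m$. With probability at least $1/(2e)$, exactly one of them carries a nonzero error, and its design point $x^*$ satisfies $[x^*-h/2,x^*+h/2]\subset W_j$ for some $j$. We claim that on this event, simultaneously for all admissible $(K,\lambda)$,
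$$E:=\|\hat f_{K,\lambda}-f_0\|_\infty\ge\min\Big\{\frac{\mu h^2}{1024},\ \frac{\sigma p^{-1/q}}{2m}\Big\}.\tag{12}$$

Suppose that $E<\mu h^2/1024$. On a subinterval of $W_j$ of length $\ell$, every affine function differs from $f_0$ somewhere by at least $\mu\ell^2/16$. Hence $\hat f_{K,\lambda}$ has a kink in each of the intervals
$$(x^*-h/2,\ x^*-3h/8),\qquad(x^*,\ x^*+h/8),\qquad(x^*+3h/8,\ x^*+h/2).$$
In particular, $Kh\ge2$ and $W_j$ contains a whole knot interval. The latter fact gives $\mu K^{-2}\le16E$, and so
$$\|D\hat b\|_\infty\le4E+\mu K^{-2}\le20E.$$

Let $\phi$ be the hat function of height one whose nodes are these three kinks, and let $b^\phi$ be its coefficient vector. Then $\phi(x^*)\ge3/4$ and $\|Db^\phi\|_1\le16/(Kh)$. Both $\hat b+tb^\phi$ and $\hat b-tb^\phi$ are feasible in (2) for small $t>0$. Therefore
$$\sum_i\big(y_i-\hat f_{K,\lambda}(x_i)\big)\phi(x_i)=\frac nK\lambda\,(D\hat b)^TDb^\phi.$$
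The function $\phi$ is nonzero at no more than $m$ design points, and among them only $x^*$ carries an error. Consequently,
$$\tfrac34\sigma p^{-1/q}\le mE+\frac{320\lambda m}{(Kh)^2}E\le\tfrac32mE.$$
This proves (12). By (3) and (11), both terms in the minimum are of order $h_*^r$, which gives the lower bound.

Finally, $h_*^r=O(\psi_n)$ if and only if $(q-1)(2r+1)\ge(r+1)q+r-2$. This is equivalent to $q\ge3-1/r$. $\square$

## 5 Concluding Remarks

For $r\in(1,2]$, the sup-norm rate of [11] does not extend to $k$-wise independent normal errors for any fixed $k$, but the estimator of [11] remains rate optimal for every $k\ge2$. The count of $h^{-(r-1)}$ hypotheses used there determines the new exponent. As a result, convexity gives a polynomial gain over unconstrained estimation when $r<2$. The same count yields the threshold of $3-1/r$ moments for this estimator under i.i.d. errors.

Two questions remain. We do not know whether the factor $(\log n)^{-2}$ in Remark 3.1 can be removed for a single error law. It would also be of interest to treat constraints on higher derivatives, for which a uniform Lipschitz property is available [10]. Our proof uses the fact that linear interpolation at arbitrary knots preserves convexity, and that step would need a replacement.
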